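# On singular and regular eigenvalue problems for critical points of eigencurves of bivariate matrix pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2D point of an $n\times n$ pencil $A+\lambda B+\mu C$ is a pair $(\lambda_0,\mu_0)$ such that $\lambda_0$ is a multiple eigenvalue of $(A+\mu_0C)+\lambda B$. These points include the zero-group-velocity (ZGV) points. Plestenjak related them to two singular pencils of size $2n^2$. He proved that each 2D point gives an eigenvalue of the first pencil if $B$ and $C$ are nonsingular and $p=\det(A+\lambda B+\mu C)$ is square-free.

We assume only that $p$ has no factor $\lambda-\lambda_0$ or $\mu-\mu_0$. We determine the normal ranks of both pencils and show that their finite eigenvalues are the coordinates of the points where the Jordan structure of $(A+\mu C)+\lambda B$ changes. The only exception occurs for singular $C$, when the first pencil may have further eigenvalues in an explicit finite set. At isolated 2D points we also find the multiplicities.

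If in addition $p$ is square-free of degree $n$, we replace the singular problem by an explicit regular problem of size $n^2$ whose finite eigenvalues are exactly the 2D points, with their multiplicities. If $B$ is nonsingular and $B^{-1}C$ has distinct eigenvalues, this problem reduces to two commuting matrices of size $n(n-1)$, which is the generic number of 2D points.

## 1 Introduction

Let $A,B,C\in\mathbb C^{n\times n}$. The subject of this paper is the eigenvalue problem
$$W(\lambda,\mu)x:=(A+\lambda B+\mu C)x=0\tag{1}$$
and its eigencurves, which form the zero set of $p:=\det W$. A *critical point* is a point where an analytic branch $\mu(\lambda)$ of an eigencurve satisfies $\mu'(\lambda_0)=0$. It is a *ZGV point* if $\mu(\lambda_0)$ is also a simple eigenvalue of $W(\lambda_0,\cdot)$. Such points arise in elastic waveguides [8], the double eigenvalue problem [7, 15], and eigenvalue optimization [13]. We use the terminology of Plestenjak [16].

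**Definition 1.1.** The pencil $W$ is *biregular* if $p$ has no divisor $\lambda-\lambda_0$ or $\mu-\mu_0$. A point $\xi=(\lambda_0,\mu_0)\in\mathbb C^2$ is a *2D point* if $\lambda_0$ is a multiple eigenvalue of $W(\cdot,\mu_0)$, that is, if $p(\xi)=p_\lambda(\xi)=0$.

As in [16], *$W$ is biregular throughout the paper*. The multiplicity of an isolated 2D point is $\iota_\xi:=\dim\mathcal O_\xi/(p,p_\lambda)$, where $\mathcal O_\xi$ is the ring of germs of analytic functions at $\xi$.

For an analytic matrix function $F$ of $\lambda$, and possibly of $\mu$, put
$$\widehat F=\begin{bmatrix}F&0\\ \partial_\lambda F&F\end{bmatrix},$$
and write $\widehat W=\widetilde A+\lambda\widetilde B+\mu\widetilde C$. The equations $Wx=0$ and $\widehat Wy=0$ form a singular two-parameter eigenvalue problem (2EP) with the $2n^2\times2n^2$ operator determinants
$$\Delta_0=B\otimes\widetilde C-C\otimes\widetilde B,\qquad \Delta_1=C\otimes\widetilde A-A\otimes\widetilde C,\qquad \Delta_2=A\otimes\widetilde B-B\otimes\widetilde A.$$
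The main result of [16] is the following.

**Theorem 1.2** ([16, Thm. 4.1]). *Let $B$ and $C$ be nonsingular, and let $W(\lambda_0,\cdot)$ have $n$ simple eigenvalues for all but finitely many $\lambda_0$. Then $\Delta_1-\lambda\Delta_0$ has normal rank $2n^2-n$, and the $\lambda$-coordinate of every 2D point is an eigenvalue of this pencil.*

This theorem gives neither a converse nor multiplicities, and it excludes repeated eigencurves and singular $B$ or $C$. The theory of singular 2EPs by Košir and Plestenjak [10] does not settle these questions. It applies to solutions outside the common factor of the two characteristic polynomials, whereas here $\det\widehat W=p^2$, so every solution lies on that factor.

The related exact methods also start from singular pencils. For $B=I$, the $\mu$-coordinates of the 2D points are characterized by a pencil of size $3n^2$ in [15] and computed from one of size $2n^2$ in [6]. A random projection in [16] gives a regular problem of size $2n^2-n$, with additional eigenvalues that must be filtered out. The method of fixed relative distance of Jarlebring, Kvaal, and Michiels [7] has size $n^2$, but it returns approximations that depend on a regularization parameter.

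Our first objective is to extend Theorem 1.2 to all biregular pencils and to prove its converse, with possible exceptions in an explicit finite set when $C$ is singular. The main idea is that a rank drop is easy to detect in the parameter $\mu$, and that it can be transferred to $\lambda$ through a local invariant that treats both parameters alike. Our second objective is an exact and regular problem of half the size, for square-free $p$ of degree $n$.

Section 2 introduces transition points, which take over the role of 2D points on repeated eigencurves. Section 3 collects the tools, and Section 4 contains the main theorem and the multiplicities. In Section 5 we construct the regular problem of size $n^2$, and in Subsection 5.1 we reduce it to size $n(n-1)$ when $B$ is nonsingular and $B^{-1}C$ has distinct eigenvalues. Applications follow in Section 6.

## 2 Main properties

Let $\overline{\mathbb C}=\mathbb C\cup\{\infty\}$. The *Weyr characteristic* of an eigenvalue is the sequence $w_1\ge w_2\ge\cdots$, where $w_j$ is the number of its Jordan blocks of size at least $j$. For a point that is not an eigenvalue it is zero. We write $w(\lambda,\mu)$ for the Weyr characteristic of $\lambda\in\overline{\mathbb C}$ in $W(\cdot,\mu)$, and $u(\lambda,\mu)$ for that of $\mu\in\overline{\mathbb C}$ in $W(\lambda,\cdot)$. The first notion below is adapted from Leiterer [12].

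**Definition 2.1.** Let $\mu_0\in\mathbb C$. An eigenvalue $\lambda_0\in\overline{\mathbb C}$ of $W(\cdot,\mu_0)$ is *Jordan stable* if, for all $\mu$ near $\mu_0$, the pencil $W(\cdot,\mu)$ has only one distinct eigenvalue near $\lambda_0$, and its Weyr characteristic is $w(\lambda_0,\mu_0)$. Otherwise $(\lambda_0,\mu_0)$ is a *transition point*.

Jordan stability of an eigenvalue of $W(\lambda_0,\cdot)$ is defined by exchanging the parameters.

**Lemma 2.2.**

a) *Every transition point in $\mathbb C^2$ is a 2D point, and every isolated 2D point is a transition point.*

b) *If $p$ is square-free, there are finitely many 2D points, and they are exactly the transition points in $\mathbb C^2$.*

c) *Every critical point, on a simple or a repeated eigencurve, is a transition point.*

*Proof.* A simple eigenvalue is Jordan stable. A Jordan stable multiple eigenvalue remains multiple for nearby $\mu$, so the corresponding 2D point is not isolated. This proves a).

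If $p$ is square-free, a common irreducible factor $f$ of $p$ and $p_\lambda$ divides $f_\lambda$. Hence $f_\lambda=0$, contrary to biregularity. Thus $p$ and $p_\lambda$ have finitely many common zeros, and b) follows from a).

In c), the branch $\mu(\lambda)$ is nonconstant by biregularity. Since $\mu'(\lambda_0)=0$, it takes each value close to, but different from, $\mu(\lambda_0)$ at two or more distinct points near $\lambda_0$. ∎

**Example 2.3.** For
$$W=\begin{bmatrix}\lambda+\mu&\mu\\0&\lambda+\mu\end{bmatrix}$$
every point of the line $\lambda+\mu=0$ is a 2D point. The Weyr characteristic is $(2)$ at the origin and $(1,1)$ elsewhere on the line. Thus the origin is the only transition point.

Transition points can be recognized from a single integer. Put $\langle v,w\rangle=\sum_{j\ge1}v_jw_j$ and $w^\sharp=(w_{j-1}+w_{j+1})_{j\ge1}$, with the convention $w_0:=w_1$. Define
$$\psi(w)=2\langle w,w\rangle,\qquad \varphi(w)=\langle w,w^\sharp\rangle=\psi(w)-\sum_{j\ge1}(w_j-w_{j+1})^2.\tag{2}$$
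We set $\varphi_t=\varphi$ for $t\in\mathbb C$ and $\varphi_\infty=\psi$. For a simple finite eigenvalue $\varphi$ has the value $1$.

**Lemma 2.4.** *Let $\lambda_0\in\overline{\mathbb C}$ be an eigenvalue of $W(\cdot,\mu_0)$. For $\mu$ sufficiently close to $\mu_0$, let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $W(\cdot,\mu)$ near $\lambda_0$. Then*
$$\sum_{i=1}^r\varphi_{\lambda_i}\big(w(\lambda_i,\mu)\big)\le\varphi_{\lambda_0}\big(w(\lambda_0,\mu_0)\big),$$
*with equality if and only if $r=1$ and $w(\lambda_1,\mu)=w(\lambda_0,\mu_0)$.*

*Proof.* Write $w=w(\lambda_0,\mu_0)$ and $v^{(i)}=w(\lambda_i,\mu)$. Let $v$ list the entries of all the $v^{(i)}$ in nonincreasing order. We first show that
$$d_k:=\sum_{j\le k}(w_j-v_j)\ge0\quad\text{for all }k,\qquad d_k=0\quad\text{for }k\ge n.\tag{3}$$
This majorization is known [1, 14], and its proof is short. Choose $\sigma$ with $p(\sigma,\mu_0)\ne0$ and put $M(\mu)=W(\sigma,\mu)^{-1}B$. The eigenvalue $\lambda_i$ of the pencil corresponds to the eigenvalue $\theta_i=1/(\sigma-\lambda_i)$ of $M$, with the same Jordan blocks. For $k\le n$ there are $k_i\ge0$ with sum $k$ such that
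$$v_1+\dots+v_k=\sum_i\big(v^{(i)}_1+\dots+v^{(i)}_{k_i}\big)=\dim\operatorname{Ker}\prod_i\big(M(\mu)-\theta_iI\big)^{k_i}.$$
The last matrix is close to $(M(\mu_0)-\theta_0I)^k$, so its nullity is at most $w_1+\dots+w_k$. For $k\ge n$ both partial sums equal the algebraic multiplicity of $\lambda_0$. This proves (3).

Let $s=w+v$ and $s_0=s_1$. The bilinear form $\langle v,w^\sharp\rangle$ is symmetric, so summation by parts gives
$$\begin{aligned}\varphi(w)-\varphi(v)&=\langle w-v,s^\sharp\rangle=\sum_{k\ge1}d_k\big[(s_{k-1}-s_k)+(s_{k+1}-s_{k+2})\big],\\ \psi(w)-\psi(v)&=2\langle w-v,s\rangle=2\sum_{k\ge1}d_k(s_k-s_{k+1}).\end{aligned}$$
All terms are nonnegative. Suppose that $v\ne w$. For the largest $k$ with $d_k>0$ we have $v_{k+1}>w_{k+1}\ge w_{k+2}=v_{k+2}$, so the first sum is positive. For the largest $k$ with $w_k>v_k$ we have $d_k>0$ and $w_k>v_k\ge v_{k+1}\ge w_{k+1}$, so the second sum is positive. Hence $\varphi(v)\le\varphi(w)$ and $\psi(v)\le\psi(w)$, and each equality holds only for $v=w$.

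It remains to compare $v$ with the $v^{(i)}$. Clearly $\psi(v)=\sum_i\psi(v^{(i)})$. By (2), $\gamma:=\psi-\varphi$ is the sum of the squared gaps of a sequence, so $\gamma(v^{(i)})>0$ for all $i$. If $v^{(i)}_1=v_1$, the gaps of $v$ subdivide those of $v^{(i)}$, and therefore $\gamma(v)\le\gamma(v^{(i)})$. It follows that $\sum_i\varphi(v^{(i)})\le\varphi(v)$, with equality exactly when $r=1$. This proves the lemma for finite $\lambda_0$.

If $\lambda_0=\infty$, then $B$ is singular and exactly one $\lambda_i$ is infinite. The left-hand side in the lemma is then $\psi(v)-\sum_{\lambda_i\ne\infty}\gamma(v^{(i)})$. This is at most $\psi(v)$, again with equality exactly when $r=1$. ∎

## 3 Auxiliary results

The normal rank of a pencil, denoted by $\operatorname{nrank}$, is its maximal rank, and its finite eigenvalues are the points where the rank is smaller. We use two known facts.

First, let $X_1+tY_1$ and $X_2+tY_2$ be regular pencils with Weyr characteristics $w^{(1)}(t)$ and $w^{(2)}(t)$. Then, see [9] or [10, Thm. 5],
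$$\dim\operatorname{Ker}(X_1\otimes Y_2-Y_1\otimes X_2)=\sum_{t\in\overline{\mathbb C}}\big\langle w^{(1)}(t),w^{(2)}(t)\big\rangle.\tag{4}$$

Second, let $R$ be the ring of germs of analytic functions of one variable at $t_0$. A square matrix $F$ over $R$ is equivalent to its local Smith form
$$\operatorname{diag}\big((t-t_0)^{e_1},\dots,(t-t_0)^{e_r},0,\dots,0\big).$$
The torsion submodule of $\operatorname{coker}F$ is therefore $\operatorname{tor}F\cong\bigoplus_iR/(t-t_0)^{e_i}$. It is zero if and only if $F$ has constant rank near $t_0$. If $\det F\not\equiv0$, its dimension is the order of vanishing $\operatorname{ord}\det F$. If $F$ is a regular or singular pencil, the positive $e_i$ are the sizes of the Jordan blocks for $t_0$ in its Kronecker canonical form [2].

For square pencils $W_i=A_i+\lambda B_i+\mu C_i$, $i=1,2$, and $\xi\in\mathbb C^2$, consider the $\mathcal O_\xi$-module
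$$Q_\xi=\operatorname{coker}W_1\otimes_{\mathcal O_\xi}\operatorname{coker}W_2.$$
Let $T_\xi(W_1,W_2)$ be the sum of its submodules of finite dimension over $\mathbb C$. This definition does not distinguish between $\lambda$ and $\mu$.

**Lemma 3.1.** *Let $W_1(\lambda_0,\cdot)$ and $W_2(\lambda_0,\cdot)$ be regular, and let $R$ be the ring of germs at $\lambda_0$. The pencil $D(\lambda)=C_1\otimes W_2-W_1\otimes C_2$, which does not depend on $\mu$, is equivalent over $R$ to $I\oplus\bigoplus_{\mu_0}D_{\mu_0}(\lambda)$. Here $\mu_0\in\overline{\mathbb C}$ runs over the common eigenvalues of $W_1(\lambda_0,\cdot)$ and $W_2(\lambda_0,\cdot)$, and the blocks have the following properties.*

a) *For $\lambda$ near $\lambda_0$, the nullity of $D_{\mu_0}(\lambda)$ is the part of the sum (4), formed for $W_1(\lambda,\cdot)$ and $W_2(\lambda,\cdot)$, that comes from the eigenvalues near $\mu_0$.*

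b) *If $\mu_0$ is finite, then $\operatorname{tor}D_{\mu_0}\cong T_{(\lambda_0,\mu_0)}(W_1,W_2)$ as $R$-modules.*

*The same holds with the roles of $\lambda$ and $\mu$ exchanged.*

*Proof.* Choose $\sigma$ such that both $W_i(\lambda_0,\sigma)$ are nonsingular, and put $M_i(\lambda)=W_i(\lambda,\sigma)^{-1}C_i$. Then
$$\begin{aligned}W_i(\lambda,\mu)&=W_i(\lambda,\sigma)\big(I-(\sigma-\mu)M_i(\lambda)\big),\\ D(\lambda)&=\big(W_1(\lambda,\sigma)\otimes W_2(\lambda,\sigma)\big)(M_1\otimes I-I\otimes M_2).\end{aligned}\tag{5}$$
By means of Riesz projections, $M_i$ is analytically similar to a direct sum of blocks $M_{i,\mu_0}(\lambda)$, where $M_{i,\mu_0}(\lambda_0)$ has the single eigenvalue $\theta_0=1/(\sigma-\mu_0)$. Pairs of blocks with different $\mu_0$ give invertible summands of $M_1\otimes I-I\otimes M_2$. The remaining summands are
$$D_{\mu_0}=M_{1,\mu_0}\otimes I-I\otimes M_{2,\mu_0},\tag{6}$$
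and a) follows from (4).

For b), let $\xi=(\lambda_0,\mu_0)$ and use $\lambda$ and $\theta=1/(\sigma-\mu)$ as coordinates at $\xi$. By (5), $\operatorname{coker}W_i\cong\operatorname{coker}(\theta I-M_{i,\mu_0})$. Both modules are annihilated by
$$\chi=\det(\theta I-M_{1,\mu_0})\det(\theta I-M_{2,\mu_0}),$$
which is a Weierstrass polynomial in $\theta-\theta_0$. The Weierstrass division theorem [4, Ch. II] gives $\mathcal O_\xi/(\chi)=R[\theta]/(\chi)$. Thus the cokernels and their tensor product can be computed over $R[\theta]$.

There the $i$th cokernel is a free $R$-module on which $\theta$ acts as $M_{i,\mu_0}$. The tensor product over $R[\theta]$ is obtained from the one over $R$ by identifying the two actions of $\theta$, so $Q_\xi\cong\operatorname{coker}D_{\mu_0}$. The $R$-torsion of $Q_\xi$ is an $\mathcal O_\xi$-submodule of finite dimension. Conversely, every submodule of finite dimension is $R$-torsion. Hence this torsion equals $T_\xi(W_1,W_2)$. ∎

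Next we find the Jordan structure of $\widehat W$. By the product rule, $\widehat{FG}=\widehat F\,\widehat G$. The hat operation therefore preserves analytic equivalence and analytic similarity. Up to a permutation it also preserves direct sums.

**Lemma 3.2.**

a) *Let $w=w(\lambda_0,\mu_0)$. The Weyr characteristic of $\lambda_0$ in $\widehat W(\cdot,\mu_0)$ is $w^\sharp$ if $\lambda_0\in\mathbb C$, and $2w$ if $\lambda_0=\infty$.*

b) *Let $\mu_0$ be a Jordan stable eigenvalue of $W(\lambda_0,\cdot)$ and $u=u(\lambda_0,\mu_0)$. If $\mu_0=\infty$, its Weyr characteristic in $\widehat W(\lambda_0,\cdot)$ is $2u$. If $\mu_0$ is finite and $(\lambda_0,\mu_0)$ is not a critical point, it is $u^\sharp$.*

*Proof.* For finite $\lambda_0$ in a), put $t=\lambda-\lambda_0$ and pass to the local Smith form of $W(\cdot,\mu_0)$. An entry $t^a$ with $a\ge1$ becomes
$$\begin{bmatrix}t^a&0\\at^{a-1}&t^a\end{bmatrix},$$
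whose Smith form is $\operatorname{diag}(t^{a-1},t^{a+1})$. Counting the exponents that are at least $j$ gives $w^\sharp_j$.

For $\lambda_0=\infty$, let $I+\lambda N$ be the infinite part of the canonical form of $W(\cdot,\mu_0)$, and let $J=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$. This part becomes $(I+J\otimes N)+\lambda(I_2\otimes N)$. The first coefficient is invertible and commutes with the second. So the powers of $(I+J\otimes N)^{-1}(I_2\otimes N)$ have the same ranks as those of $I_2\otimes N$, which gives $2w$.

For b), let $M(\lambda)=W(\lambda,\sigma)^{-1}C$ as in (5), and let $F$ be its block for $\mu_0$. The corresponding matrix and block for $\widehat W$ are $\widehat M$ and $\widehat F$. By Jordan stability, $F(\lambda)=\theta(\lambda)I+N(\lambda)$, where $N(\lambda)$ is nilpotent with a constant Jordan form. The function $\theta$ is analytic, being a multiple of $\operatorname{tr}F$.

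We now use an argument of Wasow [17]. The map $S\mapsto N(\lambda)S-SN(\lambda_0)$ has constant rank, so its kernel contains an analytic $S(\lambda)$ with $S(\lambda_0)=I$. We may therefore assume that $N$ is constant, and then
$$\widehat F(\lambda_0)=\theta(\lambda_0)I+I_2\otimes N+\theta'(\lambda_0)\,J\otimes I.$$
If $\mu_0=\infty$, then $C$ is singular and $\theta\equiv0$, so we obtain $2u$. In the other case $\theta'(\lambda_0)\ne0$, and a diagonal similarity replaces this factor by $1$. The first computation in a), applied to $N+tI$, then gives $u^\sharp$. ∎

The last tool is a determinant identity. Let $P(x\otimes y)=y\otimes x$, and let $\Pi=\frac12(I+P)$ be the projector onto the symmetric tensors. For $k\times k$ matrices define
$$G(X,Y,H)=Y\otimes X-X\otimes Y+(Y\otimes H+H\otimes Y)\Pi.\tag{7}$$
The operator $Y\otimes X-X\otimes Y$ exchanges symmetric and antisymmetric tensors. This property has been used for discriminants by Lax [11] and for rectangular multiparameter problems in [3, 5].

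**Lemma 3.3.** *Let $f(t)=\det(X+tY)$ and $h(t)=\operatorname{tr}\big(\operatorname{adj}(X+tY)H\big)$. Then*
$$\det G(X,Y,H)=2^k\det(Y)\operatorname{Res}(f,h),$$
*where the resultant is taken for the degrees $k$ and $k-1$.*

*Proof.* Both sides are polynomials in the entries. If $X,Y,H$ are replaced by $UXV,UYV,UHV$, then $G$ becomes $(U\otimes U)G(V\otimes V)$, and both sides are multiplied by $\det(UV)^{2k}$. By density it suffices to take $Y=I$ and $X=\operatorname{diag}(x_1,\dots,x_k)$.

Use the basis consisting of the vectors $e_i\otimes e_i$, then $e_i\otimes e_j+e_j\otimes e_i$, and then $e_i\otimes e_j-e_j\otimes e_i$, where $i<j$. In this basis
$$G=\begin{bmatrix}2\operatorname{diag}(H_{ii})&*&0\\ *&*&\Lambda\\0&\Lambda&0\end{bmatrix},\qquad\Lambda=\operatorname{diag}(x_j-x_i)_{i<j}.\tag{8}$$
Hence $\det G=2^k\prod_iH_{ii}\prod_{i\ne j}(x_j-x_i)$. Since $h(-x_i)=H_{ii}\prod_{j\ne i}(x_j-x_i)$, this equals $2^k\prod_ih(-x_i)=2^k\operatorname{Res}(f,h)$. ∎

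## 4 Relation to the singular two-parameter eigenvalue problem

We can now prove the main result. Let $\mathcal E$ be the set of $\lambda_0\in\mathbb C$ for which $\infty$ is an eigenvalue of $W(\lambda_0,\cdot)$ that is not Jordan stable. This set is empty if $C$ is nonsingular. We abbreviate $T_\xi:=T_\xi(W,\widehat W)$.

**Theorem 4.1.** *Let $A+\lambda B+\mu C$ be any biregular pencil. Then it has finitely many transition points, $\mathcal E$ is finite, and the following holds.*

1) *For all but finitely many $\lambda_*,\mu_*\in\mathbb C$,*
$$\begin{aligned}\operatorname{nrank}(\Delta_1-\lambda\Delta_0)&=2n^2-\sum_{\mu\in\overline{\mathbb C}}\varphi_\mu\big(u(\lambda_*,\mu)\big),\\ \operatorname{nrank}(\Delta_2-\mu\Delta_0)&=2n^2-\sum_{\lambda\in\overline{\mathbb C}}\varphi_\lambda\big(w(\lambda,\mu_*)\big).\end{aligned}$$

2) *A number $\mu_0\in\mathbb C$ is an eigenvalue of $\Delta_2-\mu\Delta_0$ if and only if there is a transition point $(\lambda_0,\mu_0)$ with $\lambda_0\in\overline{\mathbb C}$.*

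3) *If $(\lambda_0,\mu_0)\in\mathbb C^2$ is a transition point, then $\lambda_0$ is an eigenvalue of $\Delta_1-\lambda\Delta_0$. Every finite eigenvalue outside $\mathcal E$ arises in this way.*

4) *For $\lambda_0\in\mathbb C\setminus\mathcal E$, the Jordan blocks of $\Delta_1-\lambda\Delta_0$ at $\lambda_0$ are those of multiplication by $\lambda$ on $\bigoplus_{\mu_0\in\mathbb C}T_{(\lambda_0,\mu_0)}$.*

*Proof.* For all $\lambda$ and $\mu$ we have
$$\Delta_1-\lambda\Delta_0=C\otimes\widehat W-W\otimes\widetilde C,\qquad \Delta_2-\mu\Delta_0=-\big(B\otimes\widehat W-W\otimes\widetilde B\big).$$
Since $W$ is biregular and $\det\widehat W=p^2$, Lemma 3.1 applies to both pencils at every point.

We begin with the second pencil. Near $\mu_0$ it splits into an invertible block and one block for each eigenvalue $\lambda_0\in\overline{\mathbb C}$ of $W(\cdot,\mu_0)$. By Lemmas 3.1a) and 3.2a), the block for $\lambda_0$ has nullity
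$$\sum_{\lambda\text{ near }\lambda_0}\varphi_\lambda\big(w(\lambda,\mu)\big)$$
at $\mu$. Summing over the blocks gives the second formula in 1). By Lemma 2.4, the nullity of this block is constant near $\mu_0$ if and only if $(\lambda_0,\mu_0)$ is not a transition point. This proves 2). A pencil has finitely many eigenvalues, so there are finitely many transition points. Lemma 3.1b) shows in addition that, for $\xi\in\mathbb C^2$,
$$T_\xi\ne0\iff\xi\text{ is a transition point}.\tag{9}$$

Now apply the finiteness statement to the biregular pencil $A+\lambda C+\mu B$. It shows that all eigenvalues of $W(\lambda_*,\cdot)$ are Jordan stable for all but finitely many $\lambda_*$. In particular, $\mathcal E$ is finite. By Lemma 2.2c), there are also only finitely many critical points. The first formula in 1) thus follows from (4) and Lemma 3.2b).

Finally, apply Lemma 3.1 to the first pencil at $\lambda_0$. It gives
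$$\operatorname{tor}(\Delta_1-\lambda\Delta_0)\cong\operatorname{tor}D_\infty\oplus\bigoplus_{\mu_0\in\mathbb C}T_{(\lambda_0,\mu_0)},\tag{10}$$
where $D_\infty$ is absent if $C$ is nonsingular. Together with (9), this proves the first claim in 3). If $C$ is singular and $\lambda_0\notin\mathcal E$, Lemmas 3.1a) and 3.2b) show that $D_\infty$ has the constant nullity $\psi(u(\lambda_0,\infty))$ near $\lambda_0$. Hence $\operatorname{tor}D_\infty=0$, and (9) and (10) give the rest of 3) and 4). ∎

By Lemma 2.2c), every critical point of a biregular pencil therefore gives an eigenvalue of both singular pencils, even if it lies on a repeated eigencurve. We also obtain the converse of Theorem 1.2 under weaker assumptions.

**Corollary 4.2.** *Let $W$ be biregular, $C$ nonsingular, and $p$ square-free. Then $\Delta_1-\lambda\Delta_0$ has normal rank $2n^2-n$, and its finite eigenvalues are exactly the $\lambda$-coordinates of the 2D points.*

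*Proof.* The set $\mathcal E$ is empty, and $W(\lambda_*,\cdot)$ has $n$ simple finite eigenvalues for generic $\lambda_*$. The claim follows from Theorem 4.1 and Lemma 2.2b). ∎

In Example 2.3, where $p$ is not square-free, the normal rank is $8-\varphi((1,1))=5$ and the only finite eigenvalue is $0$. The next example shows that $\mathcal E$ cannot be omitted from Theorem 4.1.

**Example 4.3.** The pencil
$$W=\begin{bmatrix}\lambda&-1&0\\0&\lambda&-1\\-1&0&\mu\end{bmatrix},\qquad p=\lambda^2\mu-1,$$
has no 2D points, and $\mathcal E=\{0\}$. The generic nullity of $\Delta_1-\lambda\Delta_0$ is $\varphi((1))+\psi((2))=9$. With $\nu=1/\mu$, the matrix $\nu W$ is analytically equivalent to $\operatorname{diag}(1,\nu,\nu(\lambda^2-\nu))$. Hence $\infty$ has Weyr characteristic $(2,1)$ in $W(0,\cdot)$ and $(4,2)$ in $\widehat W(0,\cdot)$. By (4) the nullity at $\lambda=0$ is $10$, so $0$ is an eigenvalue.

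### 4.1 Multiplicities

By (10), a point $\xi=(\lambda_0,\mu_0)$ contributes $\dim T_\xi$ to the algebraic multiplicity of $\lambda_0$. For an isolated 2D point this contribution equals $\iota_\xi$ precisely when $\operatorname{Ker}W(\xi)$ is one-dimensional.

**Theorem 4.4.** *Let $\xi$ be an isolated 2D point of a biregular pencil and $g=\dim\operatorname{Ker}W(\xi)$.*

1) *If $g=1$, then $T_\xi\cong\mathcal O_\xi/(p,p_\lambda)$. In particular, a ZGV point contributes one Jordan block, whose size is the order of the zero of $\mu'$ at $\lambda_0$.*

2) *In general, $\dim T_\xi=\iota_\xi+\tau_\xi$, where $\tau_\xi:=\dim T_\xi(W,W)\ge g(g-1)$.*

*Proof.* Let $R$ be the ring of germs at $\lambda_0$. If $g=1$, then $W$ is equivalent to $I\oplus p$ over $\mathcal O_\xi$, and so $\widehat W$ is equivalent to $I\oplus\widehat p$. Therefore
$$Q_\xi\cong\mathcal O_\xi/(p)\otimes\operatorname{coker}\begin{bmatrix}p&0\\p_\lambda&p\end{bmatrix}\cong\mathcal O_\xi/(p)\oplus\mathcal O_\xi/(p,p_\lambda).$$
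The first summand is a free $R$-module by Weierstrass division, and the second has finite dimension, so it is $T_\xi$. At a ZGV point $p$ is a unit times $\mu-\mu(\lambda)$, and the second summand is $R/(\mu')$. This proves 1).

For 2), let $F(\lambda)$ be the block of $W(\lambda,\sigma)^{-1}C$ that belongs to $\mu_0$, and let $k$ be its size. The Weierstrass polynomial $q=\det(\theta I-F)$ is a unit times $p$, so $(q,q_\lambda)=(p,p_\lambda)$. Since $\xi$ is isolated, $q$ has no repeated factor. Thus $F(\lambda)$ has $k$ distinct eigenvalues for $\lambda\ne\lambda_0$ near $\lambda_0$.

Put $L=I\otimes F-F\otimes I$. For these $\lambda$, its right and left kernels are spanned by the $k$ tensors $x_i\otimes x_i$ and $y_i\otimes y_i$ formed from the right and left eigenvectors of $F$. Its local Smith form is therefore $ULV=\operatorname{diag}(\Sigma,0_k)$, and $\operatorname{ord}\det\Sigma=\tau_\xi$ by Lemma 3.1b). The last $k$ columns $V_0$ of $V$ and the last $k$ rows $U_0$ of $U$ lie in these kernels. Hence $PV_0=V_0$ and $U_0P=U_0$, so that
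$$S:=U_0(I\otimes F')V_0=U_0(F'\otimes I)V_0.$$

Let $\rho(\lambda)=\operatorname{Res}_\theta(q,q_\lambda)$. This is the determinant of multiplication by $q_\lambda$ on the free $R$-module $\mathcal O_\xi/(q)$, so $\operatorname{ord}\rho=\iota_\xi$. For a scalar $\varepsilon$, Lemma 3.3 and Jacobi's formula give $\det G(F,I,\varepsilon F')=\pm(2\varepsilon)^k\rho$. On the other hand,
$$U\,G(F,I,\varepsilon F')\,V=\begin{bmatrix}\Sigma+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&2\varepsilon S\end{bmatrix}.$$
Comparing the coefficients of $\varepsilon^k$ in the determinants, we find that $\det\Sigma\det S$ is a unit times $\rho$. Thus $\det S\not\equiv0$ and
$$\tau_\xi+\operatorname{ord}\det S=\iota_\xi.\tag{11}$$

The block (6) for $W$ and $\widehat W$ is $F\otimes I-I\otimes\widehat F$. After a permutation and a change of sign it becomes the first matrix below, which $U$ and $V$ transform into the second:
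$$\begin{bmatrix}L&0\\I\otimes F'&L\end{bmatrix}\sim\begin{bmatrix}\Sigma&0&0&0\\0&0&0&0\\ *&*&\Sigma&0\\ *&S&0&0\end{bmatrix}.$$
Deleting the zero block row and column does not change the torsion, and it leaves a matrix with determinant $\pm(\det\Sigma)^2\det S$. By Lemma 3.1b) and (11),
$$\dim T_\xi=2\tau_\xi+\operatorname{ord}\det S=\iota_\xi+\tau_\xi.$$
Finally, with $u=u(\xi)$, formula (4) gives
$$\tau_\xi\ge\dim\operatorname{Ker}L(\lambda_0)-k=\sum_ju_j(u_j-1)\ge g(g-1).\qquad∎$$

For example, if $a$ and $b$ are distinct and nonzero, the crossing point of $\operatorname{diag}(\mu-a\lambda,\mu-b\lambda)$ has $\iota_\xi=\tau_\xi=2$. The singular pencil counts it four times.

## 5 A regular problem of size $n^2$

Lemma 3.3 also allows us to avoid singular pencils. Define the $n^2\times n^2$ matrices
$$\begin{aligned}\Gamma_0&=B\otimes C-C\otimes B,\\ \Gamma_1&=C\otimes A-A\otimes C+(B\otimes C+C\otimes B)\Pi,\\ \Gamma_2&=A\otimes B-B\otimes A-2(B\otimes B)\Pi.\end{aligned}\tag{12}$$
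Note that $p$ has degree $n$ if and only if some linear combination of $B$ and $C$ is nonsingular. The next theorem therefore covers all pencils in Theorem 1.2.

**Theorem 5.1.** *Let $W$ be biregular and let $p$ be square-free of degree $n$.*

1) *If $\alpha C-\beta B$ is nonsingular, there is a constant $c\ne0$ such that*
$$\det(\alpha\Gamma_1+\beta\Gamma_2-\eta\Gamma_0)=c\prod_\xi(\eta-\alpha\lambda_\xi-\beta\mu_\xi)^{\iota_\xi},\tag{13}$$
*where $\xi=(\lambda_\xi,\mu_\xi)$ runs over all 2D points. In particular, this pencil is regular.*

2) *A point $(\lambda_0,\mu_0)\in\mathbb C^2$ is a 2D point if and only if there is $z\ne0$ with*
$$\Gamma_1z=\lambda_0\Gamma_0z,\qquad\Gamma_2z=\mu_0\Gamma_0z.\tag{14}$$

*Proof.* By (7) and (12), for all $\lambda$ and $\mu$,
$$\Gamma_1-\lambda\Gamma_0=G(W,C,B),\qquad\Gamma_2-\mu\Gamma_0=-G(W,B,B).\tag{15}$$
Let $Y=\alpha C-\beta B$. Choose $\alpha',\beta'$ with $\alpha\alpha'+\beta\beta'=1$, and introduce coordinates $(\eta,t)$ by $(\lambda,\mu)=\eta(\alpha',\beta')+t(-\beta,\alpha)$. Then $\eta=\alpha\lambda+\beta\mu$ and $W=X(\eta)+tY$, where $X(\eta)=A+\eta(\alpha'B+\beta'C)$. Since $G$ is linear in its second argument, (15) at $t=0$ gives
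$$\alpha\Gamma_1+\beta\Gamma_2-\eta\Gamma_0=G(X(\eta),Y,B).$$

Jacobi's formula states that $\operatorname{tr}(\operatorname{adj}(W)B)=p_\lambda$. By Lemma 3.3, the determinant in (13) is thus $2^n\det(Y)\operatorname{Res}_t(p,p_\lambda)$. The leading coefficient of $p$ in $t$ is the nonzero constant $\det Y$. Up to a nonzero constant, the resultant is therefore the determinant of multiplication by $p_\lambda$ on the free $\mathbb C[\eta]$-module $\mathbb C[\lambda,\mu]/(p)$. The cokernel of this map is
$$\mathbb C[\lambda,\mu]/(p,p_\lambda)\cong\bigoplus_\xi\mathcal O_\xi/(p,p_\lambda),$$
which has finite dimension by Lemma 2.2b). By the Smith form, the determinant is a nonzero multiple of the characteristic polynomial of multiplication by $\eta$ on this cokernel. This proves 1).

For 2), let $(\lambda_0,\mu_0)$ be a 2D point and $W_0=W(\lambda_0,\mu_0)$. If $\operatorname{Ker}W_0$ contains independent vectors $x_1,x_2$, then $z=x_1\otimes x_2-x_2\otimes x_1$ satisfies $G(W_0,Y,B)z=0$ for every $Y$. Otherwise there is a Jordan chain with $x\ne0$, $W_0x=0$, and $W_0x'+Bx=0$. In that case the nonzero vector
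$$z=x\otimes x+x\otimes x'-x'\otimes x\tag{16}$$
satisfies, for every $Y$,
$$G(W_0,Y,B)z=Yx\otimes(W_0x'+Bx)+(W_0x'+Bx)\otimes Yx=0.$$
In both cases (14) follows from (15).

Conversely, (14) makes $\alpha\lambda_0+\beta\mu_0$ a root of (13) for generic $(\alpha,\beta)$. As there are finitely many 2D points, $(\lambda_0,\mu_0)$ must be one of them. ∎

The matrices (12) are related to the idea in [7] of comparing two nearby copies of (1). Let $\Delta_j^\delta$ be the operator determinants of the 2EP formed by $W(\lambda-\delta,\mu)$ and $W(\lambda+\delta,\mu)$, and let $\Pi'=I-\Pi$. Direct multiplication gives
$$(\delta^{-1}\Pi+\Pi')\,\Delta_j^\delta\,(\Pi+\delta\Pi')=\Gamma_j+O(\delta^2),\qquad j=0,1,2.$$
This 2EP becomes singular at $\delta=0$, but under the assumptions of Theorem 5.1 its rescaled limit is regular and exact.

The structure is also suitable for shift-and-invert methods. Suppose that $\eta$ is not a root of (13) and that $Y^{-1}X(\eta)$ has distinct eigenvalues. Once this $n\times n$ matrix is diagonalized, a linear system with $G(X(\eta),Y,B)$ takes the form (8) and is solved from its third, first, and second block rows in turn. The changes of basis and the products with the starred blocks amount to a few products of $n\times n$ matrices. Each solve thus costs $O(n^3)$ operations.

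### 5.1 Reduction to size $n(n-1)$

Let $B$ be nonsingular and let $B^{-1}C$ have distinct eigenvalues $c_1,\dots,c_n$. A constant equivalence transformation, which preserves the 2D points and their multiplicities, gives $B=I$ and $C=\operatorname{diag}(c_1,\dots,c_n)$. Identify $\sum z_{ij}e_i\otimes e_j$ with the matrix $Z=(z_{ij})$. Then
$$\begin{aligned}\Gamma_0Z&=ZC-CZ,\\ \Gamma_1Z&=CZA^T-AZC+\tfrac12\big(C(Z+Z^T)+(Z+Z^T)C\big),\\ \Gamma_2Z&=AZ-ZA^T-Z-Z^T.\end{aligned}\tag{17}$$
Let $\mathcal U$ be the space of matrices with zero diagonal, and let
$$\mathcal V=\Big\{Z:\ z_{ii}=\tfrac12\sum_{k\ne i}a_{ik}(z_{ki}-z_{ik}),\ i=1,\dots,n\Big\}.$$
In both spaces the $n(n-1)$ off-diagonal entries serve as coordinates.

**Theorem 5.2.** *Let $W$ be biregular, with $B=I$ and $C=\operatorname{diag}(c_1,\dots,c_n)$ for distinct $c_i$. Then $\Gamma_0,\Gamma_1,\Gamma_2$ map $\mathcal V$ into $\mathcal U$, and $\Gamma_0$ does so bijectively. The matrices*
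$$K_j=(\Gamma_0|_{\mathcal V})^{-1}\,\Gamma_j|_{\mathcal V},\qquad j=1,2,$$
*of size $n(n-1)$ commute. Their joint eigenvalues are exactly the 2D points $\xi$, with algebraic multiplicities $\iota_\xi$.*

*Proof.* From (17) we read off
$$(\Gamma_0Z)_{ij}=(c_j-c_i)z_{ij},\qquad(\Gamma_2Z)_{ii}=\sum_{k\ne i}a_{ik}(z_{ki}-z_{ik})-2z_{ii},\qquad(\Gamma_1Z)_{ii}=-c_i(\Gamma_2Z)_{ii}.$$
This proves the mapping properties and shows that $\mathcal V=\{Z:\Gamma_2Z\in\mathcal U\}$.

Let $\mathcal D$ be the space of diagonal matrices. As a map from $\mathcal V\oplus\mathcal D$ to $\mathcal U\oplus\mathcal D$, the pencil in (13) is block triangular. Its block on $\mathcal D$ is $2\operatorname{diag}(\alpha c_i-\beta)$, which does not depend on $\eta$. The leading form $\prod_i(\lambda+c_i\mu)$ of $p$ is square-free, so $p$ is square-free and Theorem 5.1 applies. Comparing monic polynomials in $\eta$, we obtain
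$$\det(\eta I-\alpha K_1-\beta K_2)=\prod_\xi(\eta-\alpha\lambda_\xi-\beta\mu_\xi)^{\iota_\xi},\tag{18}$$
first for generic $(\alpha,\beta)$ and then for all of them by continuity.

Suppose next that there are $n(n-1)$ distinct 2D points. Each has a vector $Z$ as in (14), and $Z\in\mathcal V$ because $\Gamma_2Z=\mu_0\Gamma_0Z\in\mathcal U$. These are common eigenvectors of $K_1$ and $K_2$ for distinct pairs of eigenvalues. They form a basis of $\mathcal V$, so $K_1K_2=K_2K_1$.

Outside a proper algebraic set of triples $(A,B,C)$, the matrices $B$ and $C$ are nonsingular and there are $n(n-1)$ distinct 2D points [16, Thm. A.1]. Since the $c_i$ are distinct, nearby triples can be brought to our normal form continuously. The relation $K_1K_2=K_2K_1$ therefore holds in general by continuity. Commuting matrices are simultaneously triangularizable, and (18) identifies their joint eigenvalues. ∎

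As a generic pencil has $n(n-1)$ distinct 2D points, the size in Theorem 5.2 cannot be reduced. The theorem gives the following algorithm.

> **Algorithm 1: All 2D points of a biregular pencil $A+\lambda B+\mu C$.**
>
> **Input:** $A,B,C\in\mathbb C^{n\times n}$, where $B$ is nonsingular and $B^{-1}C$ has distinct eigenvalues.
>
> **Output:** The 2D points, repeated according to multiplicity.
>
> 1. Compute $B^{-1}C=S\operatorname{diag}(c_1,\dots,c_n)S^{-1}$.
> 2. Replace $(A,B,C)$ by $(S^{-1}B^{-1}AS,\ I,\ \operatorname{diag}(c_1,\dots,c_n))$.
> 3. Form $K_1$ and $K_2$ from (17).
> 4. Compute a simultaneous Schur form of $K_1$ and $K_2$, and return the pairs of diagonal entries.

In line 3 the matrix $\Gamma_0|_{\mathcal V}$ is diagonal, so no linear system has to be solved. Every eigenvalue found in line 4 is a solution, so no filtering is needed.

## 6 Examples and applications

**Example 6.1.** The matrices
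$$A=\begin{bmatrix}3&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad C=\begin{bmatrix}-2&-2\\2&0\end{bmatrix}$$
are treated in [16, Sec. 7] by a singular problem of size $8$ and by a regular problem of size $6$ with two random eigenvalues. From (12) we obtain
$$\Gamma_1-\lambda\Gamma_0=\begin{bmatrix}0&4&-8&-4\\-4&3&3&2\\8&3&3&2\\-4&-2&-2&0\end{bmatrix}-\lambda\begin{bmatrix}0&2&-2&0\\-2&-2&0&-2\\2&0&2&2\\0&2&-2&0\end{bmatrix}.$$
The determinant is $192(\lambda-1)(\lambda-3)$, in agreement with the ZGV points $(1,-\frac12)$ and $(3,\frac32)$.

### 6.1 2D-eigenvalue problem

The 2D-eigenvalues of [13] are real 2D points of a pencil with Hermitian coefficients. Since $Y\otimes H+H\otimes Y$ commutes with $\Pi$, the matrices (12) are Hermitian whenever $A$, $B$, and $C$ are.

In this case the eigenvector (16) also distinguishes minima from maxima. At a real ZGV point, take $x=x(\lambda_0)$ and $x'=x'(\lambda_0)$ for an analytic eigenvector $x(\lambda)$. Differentiating (1) once and twice along the eigencurve gives
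$$x^HBx=0,\qquad 2x^HBx'=-\mu''(\lambda_0)\,x^HCx.$$
The number $x^HBx'=-x'^HW_0x'$ is real. As $\Gamma_0$ exchanges symmetric and antisymmetric tensors,
$$z^H\Gamma_0z=-4(x^HBx')(x^HCx)=2\mu''(\lambda_0)(x^HCx)^2.$$
Here $x^HCx\ne0$ because $\mu_0$ is simple. Thus $z^H\Gamma_0z$ is positive at a nondegenerate minimum of the eigencurve and negative at a nondegenerate maximum.

### 6.2 ZGV points for quadratic eigenvalue problems

Waveguide models lead to $(F(\lambda)+\mu C)x=0$, where $F(\lambda)=\lambda^2L_2+\lambda L_1+L_0$ and $C$ is nonsingular. The exact method in [8] solves a singular pencil of size $4n^2$. With $p=\det(F(\lambda)+\mu C)$, Lemma 3.3 gives
$$\det G\big(F(\lambda),C,F'(\lambda)\big)=2^n\det(C)\operatorname{Res}_\mu(p,p_\lambda).$$
Assume that $p$ and $p_\lambda$ have finitely many common zeros. The argument for (13) then shows that the $n^2\times n^2$ quadratic matrix polynomial on the left is regular. Its finite eigenvalues are exactly the $\lambda$-coordinates of these zeros, with their multiplicities. A companion linearization gives an exact regular problem of size $2n^2$.

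## 7 Conclusions

For every biregular pencil we have found the normal ranks of the singular pencils of [16] and related their finite eigenvalues to the transition points. The relation is an equivalence, except for $\Delta_1-\lambda\Delta_0$ on the finite set $\mathcal E$, which is empty for nonsingular $C$. Additional eigenvalues can occur in $\mathcal E$, and we have not characterized when they do.

For square-free $p$ of degree $n$, the 2D points are the finite eigenvalues of a regular problem of size $n^2$ that preserves Hermitian structure and needs no regularization parameter. If $B$ is nonsingular and $B^{-1}C$ has distinct eigenvalues, the size drops to the optimal $n(n-1)$. All results concern exact arithmetic. We have not analyzed rounding errors or carried out numerical experiments.
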